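\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amssymb,amsmath,amsthm,mathtools}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{setup}[theorem]{Setup}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\Z}{\mathbb Z}
\newcommand{\T}{\mathbb T}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\ii}{\mathrm i}
\newcommand{\cA}{\mathcal A}
\newcommand{\cG}{\mathcal G}
\newcommand{\cW}{\mathcal W}
\newcommand{\cR}{\mathcal R}
\newcommand{\bk}{\boldsymbol\kappa}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\piv}{piv}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Dim}{Dim}

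\begin{document}

\title{Partially deterministic Fourier sampling at the optimal rate\\ for local piecewise linear priors}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider compressed sensing from rows of the discrete Fourier matrix when the signal is drawn from a fixed local, piecewise linear generative model. Examples are bias-free convolutional ReLU networks with independent Gaussian inputs, and random sparse expansions in compactly supported wavelets with a fixed number of levels. A real signal of this kind with $n$ pixels has about $\rho n$ degrees of freedom, so about $\rho n/2$ complex measurements are necessary. We prove that, for large $n$, a partially deterministic Bernoulli scheme with $(\rho/2+\varepsilon)n$ expected rows is sufficient, in any dimension and with no coherence assumption. The decoder knows the model and a bound on the noise, and uses $O(n^3\log n)$ arithmetic operations. With probability $1-\delta$ over the signal, the sampling and the decoder, its error is at most a constant times the noise bound. In particular, it is exact when there is no noise. The constants depend on the model, $\varepsilon$ and $\delta$, and are not practical. In one dimension, for signals that can vanish on long intervals, the deterministic rows may simply be the lowest frequencies. Examples show that the random rows cannot be dropped from the scheme, and that weights optimized for local coherence can miss the optimal rate.
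\end{abstract}

\noindent\textbf{Keywords:} Compressed sensing; Bernoulli sampling; Optimal sampling; Generative models; Information dimension.

\section{Introduction}

In compressed sensing (CS), a signal $x_0\in\R^n$ is reconstructed from $m<n$ noisy linear measurements with the help of a prior that has few degrees of freedom, such as sparsity or a generative network \cite{bora}. In magnetic resonance imaging the measurement vectors are rows of the Fourier matrix $F$, and only their selection can be designed. The usual theory selects a row with a probability governed by its local coherence with the prior \cite{puy,krahmer,denoising}.

Plan, Scott and Yilmaz \cite{psy} study this selection with Bernoulli selectors, for which a probability weight of $1$ makes a row deterministic. When differences of signals lie in $M$ subspaces of dimension $\ell$, their optimized weights give stable recovery from $m\gtrsim L^2(\boldsymbol\alpha,m)\log(\ell M)$ rows, where $L$ is computed from the local coherences $\boldsymbol\alpha$. Related guarantees for generative priors also multiply a coherence by a complexity \cite{berk,adcock}. These weights optimize an upper bound, and the bound is void already when a fixed fraction of the pixels is nonzero. This leaves open how many rows are really needed, and what a good choice of deterministic rows can achieve.

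There is a natural benchmark. For signals with independent entries and unrestricted linear measurements, the optimal rate is the information dimension \cite{wu}. Following Krzakala et al.\ \cite{krzakala}, Donoho, Javanmard and Montanari \cite{djm} attained it with an efficient and noise-stable decoder, using spatially coupled Gaussian matrices. Their noiseless guarantee is a vanishing mean square error. Javanmard and Montanari \cite{jm} sought a physical sampling scheme with the same property. They replaced the Fourier rows by Gabor measurements and gave numerical evidence. For uniformly sampled Fourier rows and random supports of linear size, Chen et al.\ \cite{chen} recently proved that basis pursuit succeeds with a constant multiple of the optimal number of rows. For multiband signals, periodic sampling patterns and a search over supports reach the minimal rate \cite{feng}. We know of no earlier guarantee at the optimal rate for convolutional generative priors and Fourier rows, even with an inefficient decoder.

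Our contributions are the following.
\begin{itemize}
\item \textbf{The optimal rate, stably and in polynomial time.} For every local piecewise linear prior (Definition~\ref{def:prior}), a Bernoulli scheme with two weights, $1$ and a small constant, asymptotically matches the best possible nonadaptive linear measurements. The error is linear in the noise bound, all the way down to exact recovery (Theorem~\ref{thm:main}).
\item \textbf{A rule for the deterministic rows.} We give rank conditions under which a set of frequencies can serve as the deterministic part (Theorem~\ref{thm:core}). In one dimension, the lowest frequencies satisfy them for every such prior that can vanish on long intervals, whatever its local coherences are (Proposition~\ref{prop:cores}).
\item \textbf{Two separations.} For a simple wavelet prior, the weights of \cite{psy} fail with $n/3$ rows for every decoder, while our scheme succeeds with $0.23n$ rows. For sparse pixels, our deterministic rows alone do not give an error linear in the noise (Section~\ref{sec:toy}).
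\end{itemize}

Unlike the guarantee of \cite{psy}, ours holds for a signal drawn from the prior, rather than uniformly over a prior set. The prior is fixed as $n$ grows, and networks have no biases. The decoder contains an exhaustive search of constant size, and the proof gives no useful bound on that constant.

\textbf{The role of the deterministic rows.}
A fully sampled open set of frequencies lets us compute a convolution of the signal with a rapidly decaying kernel. Recovery then nearly splits into problems of bounded size. Most of these are well posed, and a few random rows repair the others. This is the logic of concatenated codes \cite{forney}. The difficulty is to prove well-posedness at the optimal rate for arbitrary subspaces and a measurement operator with no randomness.

Several ideas in the proof are borrowed. The dimension count goes back to Landau \cite{landau}; see \cite{ghosh} for random exponential systems. We use Marton's coupling \cite{marton}, Herman's subharmonicity argument \cite{herman}, and a passage to leading terms as in the folded Wronskian of \cite{gk}. Our differentiation of a log-determinant is an analogue of the area theorem of coding theory \cite{area,kudekar}. Fresh batches of rows are used as in \cite{gross,glps}.

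\textbf{Structure and flow.}
Section~\ref{sec:main} states the main results. Section~\ref{sec:det} describes what the deterministic rows reveal, and Section~\ref{sec:rand} describes how the random rows improve an estimate. Section~\ref{sec:toy} gives the two examples. The proofs are collected in Section~\ref{sec:proofs}.

\textbf{Notation.}
We write $\T^d=\R^d/\Z^d$ and $\hat f(\omega)=\sum_t f(t)e^{-2\pi\ii\omega\cdot t}$. Signals live on $\Z_N^d$, with $n=N^d$ pixels. The unitary Fourier matrix is given by $(Fx)_\omega=n^{-1/2}\hat x(\omega)$ for $\omega\in N^{-1}\Z^d/\Z^d$. Norms are Euclidean norms or operator norms. A set $B\subseteq\T^d$ has measure $|B|$, and is \emph{symmetric} if $B=-B$. Determinants of quadratic forms are taken in orthonormal bases. Constants $c,C>0$ may depend on the prior and on parameters already fixed, but never on $N$ or on the noise.

\section{Main result}\label{sec:main}

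\begin{definition}[Local piecewise linear prior]\label{def:prior}
Fix integers $d,h,k\ge1$ and $R\ge0$. Fix a law on $\R^k$ whose coordinates are independent, with bounded densities and finite variances. Fix a map $G:(\R^k)^{(R+1)^d}\to\R^{h^d}$ and a finite Borel partition of its domain, on each part of which $G$ equals a given linear map.

For $N$ a multiple of $h$, cut $\Z_N^d$ into cubic cells of side $h$, and give each cell $i$ an independent latent vector $z_i$ with the fixed law. On cell $i$, the signal $x_0$ equals $G\big((z_{i+u})_{u\in\{0,\dots,R\}^d}\big)$.

Thus $x_0=\Gamma(z)z$, where the matrix $\Gamma(z)$ is assembled from the linear maps in use. The \emph{rate} $\rho$ is the limit in probability of $n^{-1}\rank\Gamma(z)$.
\end{definition}

The limit exists by Lemma~\ref{lem:blocks} below. The definition covers bias-free convolutional ReLU networks of fixed depth and width, with upsampling and overlapping receptive fields. For these, $\rho$ is at most the number $k/h^d$ of latent variables per pixel. It also covers compactly supported orthonormal wavelets with a fixed number of levels, where each coefficient is active independently with a level-dependent probability. Here one latent coordinate gives the amplitude and another decides activity, and $\rho$ is the expected fraction of active coefficients.

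\begin{setup}\label{setup}
\leavevmode

\textbf{Prior and true signal.} The signal $x_0$ is drawn from a local piecewise linear prior of rate $\rho$.

\textbf{Measurement acquisition.} Each frequency $\omega$ belongs to $\Omega$ independently with probability $w_\omega$. We observe on $\Omega$ the vector
\[
y=Fx_0+e.
\]
The noise $e\in\C^n$ may depend on the latent variables in any way, but the pair $(z,e)$ is independent of $\Omega$.

\textbf{Signal reconstruction.} A decoder knows the prior, the weights, $\Omega$, $y|_\Omega$ and a number $\nu\ge0$. It may use its own randomness, and it returns $x^\sharp$. We call it \emph{$(C,\delta)$-stable} if, for every $\nu\ge0$ and every such noise,
\begin{equation}\label{eq:stable}
\PP\big\{\|e\|\le\nu\ \text{ and }\ \|x^\sharp-x_0\|>C\nu\big\}\le\delta .
\end{equation}
We count operations in real arithmetic. The entries of $F$, the decoder's numerical parameters, and the values and Fourier coefficients of one fixed smooth cutoff are treated as given.
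\end{setup}

\begin{theorem}[Recovery at the optimal rate]\label{thm:main}
Under Setup~\ref{setup}, let $\varepsilon,\delta\in(0,1)$.
\begin{enumerate}
\item There is a constant $C$ such that, for all large $N$, there are weights $w_\omega\in\{\varepsilon/2,1\}$ with
\[
\sum_\omega w_\omega\le(\rho/2+\varepsilon)\,n
\]
and a $(C,\delta)$-stable decoder that uses at most $Cn^3\log n$ operations.
\item For any complex measurement matrix that is independent of $z$ and has at most $(\rho/2-\varepsilon)n$ rows, every measurable decoder recovers $x_0$ from noiseless data with probability $o(1)$.
\end{enumerate}
\end{theorem}

\begin{remark}
Taking $\nu=0$ gives exact recovery. The noise model of \cite{psy}, together with a model mismatch $x^\perp$, corresponds to $e=\sigma g/\sqrt n+Fx^\perp$ with $g$ standard Gaussian. With $\nu$ of order $\sigma+\|x^\perp\|$, the error is $O(\sigma+\|x^\perp\|)$.
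\end{remark}

To say which rows are deterministic, we describe the prior on larger blocks. Let $b>hR$ be a multiple of $h$, let $I=\{0,\dots,b-1\}^d$, and let $P=b^d$. The \emph{blocks} are the sets $bj+I$, and $f_{[j]}\in\C^I$ is the restriction of $f$ to block $j$. The \emph{interior} $\{0,\dots,b-hR-1\}^d$ of a block depends only on that block's latent variables. The other pixels form its \emph{wall}.

Take the complex span of the range of the linear map in use on the interior, and add all vectors supported on the wall. This gives a random subspace of $\C^I$ containing $(x_0)_{[j]}$. Let $V_1,\dots,V_M$ be its distinct values of positive probability, and let $p_1,\dots,p_M$ be their probabilities. The index $\kappa_j$ of the subspace of block $j$ is its \emph{label}. Put
\[
\rho_b=P^{-1}\sum_\kappa p_\kappa\dim V_\kappa,\qquad W=\bigcap_\kappa V_\kappa,
\]
and let $\Pi$ be the orthogonal projection of $\C^I$ onto $W^\perp$.

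\begin{lemma}[Block description]\label{lem:blocks}
The pairs $(\kappa_j,\Pi(x_0)_{[j]})$ of disjoint blocks are i.i.d. Given $\kappa_j=\kappa$, the vector $\Pi(x_0)_{[j]}$ has a finite second moment and a bounded density on the real vectors of $V_\kappa\cap W^\perp$. The rate $\rho$ exists, and $\rho_b-dhR/b\le\rho\le\rho_b$.
\end{lemma}

Order $I$ by $\iota(t)=t_1+bt_2+\dots+b^{d-1}t_d$. The \emph{pivot set} $\piv V$ of a subspace $V\subseteq\C^I$ consists of the first nonzero positions of its nonzero vectors. It has $\dim V$ elements. Let $[\omega]=\omega+b^{-1}\Z^d\subset\T^d$ be the set of aliases of $\omega$. For $A\subseteq I$ and $B\subseteq\T^d$, define
\[
\pi(A)=\sum_\kappa p_\kappa|A\cap\piv V_\kappa|,\qquad
r_B(A)=\int_{\T^d}\rank\big[e^{-2\pi\ii\xi\cdot t}\big]_{\xi\in B\cap[\omega],\ t\in A}\,d\omega .
\]

\begin{definition}[Admissible core]\label{def:core}
A symmetric open set $B\subseteq\T^d$ is an \emph{admissible core} if the following hold for some $b$.
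\begin{itemize}
\item[(A1)] There are a compact set $B_0\subseteq B$ and $s_0\in(0,1/4)$ such that $r_{B_0}(A)\ge(1-4s_0)\pi(A)+4s_0|A|$ for all $A\subseteq I$.
\item[(A2)] For every nonzero $v\in W$ and every $\omega$, the function $\hat v$ is nonzero somewhere on $B\cap[\omega]$.
\end{itemize}
\end{definition}

Condition (A1) asks for slightly more independent equations than pivots on each set of positions. Condition (A2) concerns directions that are present in every block.

\begin{theorem}[Recovery from an admissible core]\label{thm:core}
Under Setup~\ref{setup}, let $B$ be an admissible core and let $\varepsilon,\delta\in(0,1)$. There are $C$ and $N_0$ with the following property. If $N\ge N_0$ and
\[
\max(w_\omega,w_{-\omega})=1\ \text{ for }\omega\in B,\qquad w_\omega\ge\varepsilon\ \text{ for all }\omega,
\]
then there is a $(C,\delta)$-stable decoder that uses at most $Cn^3\log n$ operations.
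\end{theorem}

\begin{proposition}[Admissible cores of optimal size]\label{prop:cores}
Let $\beta>\rho$.
\begin{enumerate}
\item There is an admissible core of measure less than $\beta$ that is a finite union of boxes.
\item Let $d=1$ and $\beta\le1$. If the signal vanishes on an interval of any given length with positive probability, then $(-\beta/2,\beta/2)$ is admissible. Otherwise it becomes admissible after adding finitely many intervals of arbitrarily small total length.
\item Let $R=0$, and suppose that a cell vanishes with positive probability. Then every symmetric open subset of $(-\frac1{2h},\frac1{2h})^d$ of measure greater than $\rho$ is admissible.
\end{enumerate}
\end{proposition}

The first part of Theorem~\ref{thm:main} follows. Take a core that is a finite union of boxes of measure less than $\rho+\varepsilon/2$. Give weight $1$ to one frequency from each pair $\pm\omega$ in it, give weight $\varepsilon/2$ to all other frequencies, and apply Theorem~\ref{thm:core}.

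\section{What the deterministic rows reveal}\label{sec:det}

Fix an admissible core $B$, together with $b$, $B_0$ and $s_0$. Put $B_\gamma=B_0+[-\gamma,\gamma]^d$, and fix $\gamma_0\in(0,1)$ with $B_{3\gamma_0}\subseteq B$.

We first work on $\Z^d$. We add a label $*$ with $V_*=\C^I$. Under $\PP_s$ the labels are independent, equal to $*$ with probability $s$ and to $\kappa$ with probability $(1-s)p_\kappa$. The true labels have law $\PP_0$. Let
\[
\Lambda=\bigcup_j\,(bj+\piv V_{\kappa_j}),\qquad A_0=\bigcap_\kappa\piv V_\kappa,
\]
\[
\Delta_\gamma(t,\Lambda)=\inf\big\{\|\hat f\|_{L^2(B_\gamma)}:\ f\text{ finitely supported in }\Lambda\cup\{t\},\ f(t)=1\big\}.
\]
The number $\Delta_\gamma(t,\Lambda)\le1$ is the distance in $L^2(B_\gamma)$ from the exponential at $t$ to the span of the exponentials at $\Lambda\setminus\{t\}$.

\begin{lemma}[Separation of the pivots]\label{lem:pivots}
For $t\in I\setminus A_0$, we have $\E_{2s_0}\log\big(1/\Delta_{2\gamma_0}(t,\Lambda)\big)<\infty$.
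\end{lemma}

We next pass from pivots to subspaces. Let $Q$ be a cube of $L^d$ blocks with labels $\bk$. Let $V(\bk)$ be the space of vectors $f$ supported on $Q$ with $f_{[j]}\in V_{\kappa_j}$ for all $j$. Let $V^j(\bk)$ be the same space with $\kappa_j$ replaced by $*$.

\begin{lemma}[Determinant bound]\label{lem:det}
There is a smooth $\chi:\T^d\to[0,1]$ supported in $B$ whose Fourier multiplier $H$ has the following properties. First, $\|Hf\|\ge c\|f\|$ whenever $f$ is finitely supported and all its blocks lie in $W$. Second, the form $\cG(f)=\|Hf\|^2$ satisfies, for every $L$,
\[
\E_{2s_0}\log\det\big(\cG|_{V(\bk)}\big)\ge-CL^d .
\]
\end{lemma}

Let $H_L$ be convolution with the kernel of $H$ truncated to $|t|_\infty\le\sqrt L$, and put $\tau=L^{-d-2}$. Since $\chi$ is smooth, the symbols of $H$ and $H_L$ differ by at most $\tau$ once $L\ge L_0$. Call a pixel of $Q$ \emph{inner} if its $\sqrt L$-neighbourhood lies in $Q$, and let $H_Qf$ be the restriction of $H_Lf$ to the inner pixels. It depends only on $f|_Q$. For $f$ supported on $Q$, set
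\[
\cA(f)=\|H_Qf\|^2+\tau^2\|f\|^2 .
\]

\begin{definition}[Good block]
Block $j$ of $Q$ is \emph{$K$-good} for $\bk$ if $\|\Pi f_{[j]}\|^2\le K^2\cA(f)$ for all $f\in V^j(\bk)$. Otherwise it is \emph{$K$-bad}.
\end{definition}

\begin{proposition}[Most blocks are good]\label{prop:good}
There is a nonincreasing function $\phi\ge0$ with $\sum_{i\ge0}\phi(2^i)<\infty$ such that, for all $K\ge1$ and $L\ge L_0$, the expected fraction of $K$-bad blocks of $Q$ under $\PP_0$ is at most $\phi(K)+CL^{-1/3}$. Here $C$ does not depend on $K$ or $L$.
\end{proposition}

We return to $\Z_N^d$. Because $x_0$ is real, for $\omega\in B$ with $w_\omega<1$ we may replace $y_\omega$ by $\overline{y_{-\omega}}$. This multiplies $\|e\|$ by at most $\sqrt2$ and keeps $e$ independent of $\Omega$. We may therefore assume that $y$ is known on all of $B$, so that $HF^*y$ is known. On $\Z_N^d$ the operators $H$ and $H_L$ are defined by the same symbols, and $\|H-H_L\|\le\tau$.

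We use only the blocks contained in $[0,N-\sqrt N)^d$. The other $O(nN^{-1/2})$ pixels are \emph{spare}. For a labelling $\bk$ of all these blocks, $V(\bk)\subseteq\C^n$ is defined as before, with no constraint on the spare pixels. Thus $x_0\in V(\bk)$ for the true labels.

\begin{lemma}[Finding most labels]\label{lem:find}
For every $\eta>0$ there are $\sigma_0>0$ and a procedure that computes labels from $HF^*y$ in $O(n)$ operations such that, for large $N$,
\[
\PP\big\{\|e\|\le\sigma_0\sqrt n\ \text{ and more than $\eta n$ labels are wrong}\big\}\le\eta .
\]
\end{lemma}

\section{Refinement by random rows}\label{sec:rand}

A \emph{batch of rate $q$} is a set $\Omega'$ that contains each frequency independently with probability $q$, and is independent of everything used before it. For a vector $u$, the batch gives the estimate
\begin{equation}\label{eq:batch}
\mathcal E(u)=u+q^{-1}F^*\mathbf 1_{\Omega'}(y-Fu)=F^*y+\xi,\qquad
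\E\xi=0,\quad \E|\xi(t)|^2\le\frac{\|y-Fu\|^2}{qn}.
\end{equation}
The variance bound holds because all entries of $F$ have modulus $n^{-1/2}$.

The decoder can extract from $\Omega$ any prescribed list of independent batches with total rate at most $\varepsilon$. Indeed, their union is a Bernoulli set of rate at most $\varepsilon$, which can be enlarged independently to a set with the law of $\Omega$. The decoder samples the batches from their conditional law given $\Omega$, one frequency at a time.

For each $L=2^i\in[L_0,N^{1/4}]$, group the blocks into disjoint cubes of $L^d$ blocks, leaving $O(nN^{-1/2})$ pixels uncovered. Call the true labels \emph{typical} if, for every such $L$, the fraction of $L$-bad blocks exceeds its expectation by at most $1/L$. There are at least $cN^{3/4}$ independent cubes. By Hoeffding's inequality and a union bound, the true labels are typical with probability $1-o(1)$.

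\begin{lemma}[Linear solver]\label{lem:solver}
Let $\lambda\ge4^{d+3}$. There are $i_0$ and a summable sequence of rates $(q_i)_{i\ge i_0}$ such that the following holds for large $N$. Let $i_0\le J_0\le J_1$ with $2^{J_1}\le N^{1/4}$. Suppose that the true labels are typical, and that $\bk'$ differs from them on at most $2^{-(d+1)J_1}n$ blocks.

From $\bk'$, the core, and one batch of each rate $q_{J_0},\dots,q_{J_1}$, one can compute a linear map $(u,y)\mapsto u'\in V(\bk')$ such that, for all fixed $u,e\in\C^n$ and $x\in V(\bk')$, with $y=Fx+e$,
\[
\E\|u'-x\|^2\le\lambda^{J_0-J_1}\|u-x\|^2+4^{(d+2)J_0}\|e\|^2 .
\]
The expectation is over the batches, and the map is computed in $O(J_1n^3)$ operations.
\end{lemma}

The next lemma turns an estimate of the signal into a subspace that approximates the signal more closely than the estimate does.

\begin{lemma}[Improving the labels]\label{lem:labels}
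Let $a=1/(5P+10)$ and $r\in(0,1)$. From an estimate $u$ and a batch of rate $r^a$, one can compute labels $\bk'$ such that the following holds outside an event of probability $Cr^{a/2}$, with $C$ independent of $r$. If $\|u-x_0\|\le r\sqrt n$ and $\|e\|\le r\sqrt n$, then at most $r^{a/2}n$ labels are wrong, and
\[
\dist\big(x_0,V(\bk')\big)\le r^{1+a/2}\sqrt n+2\|e\| .
\]
\end{lemma}

Theorem~\ref{thm:core} is proved by starting from Lemma~\ref{lem:find} and alternating these two lemmas. Summability of the rates $q_i$ is what allows a fixed small proportion of random rows to serve for all rounds.

\section{Toy examples}\label{sec:toy}

\textbf{Local coherence can miss the optimal rate.}
Take $d=1$, $h=2$ and $R=0$. Each cell equals $(g,g)$ with $g$ standard Gaussian with probability $0.9$, and vanishes otherwise. Then $\rho=0.45$. By Proposition~\ref{prop:cores} and Theorem~\ref{thm:core}, the lowest frequencies and a few random rows give stable recovery with $0.23n$ rows in total.

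The differences of signals with at most $0.91n/2$ active cells fill the space $U$ of real vectors that are constant on cells. On $U$, the four rows $\pm\omega$ and $\pm\omega+\frac12$ carry a single complex number. Apart from at most four frequencies, the squared local coherence of row $\omega$ with $U$ is $\frac12\cos^2(\pi\omega)$. For $m=n/3$, the optimized weights of \cite{psy} are therefore $(\frac23+o(1))\cos^2(\pi\omega)$. A group of four rows is missed with probability
\[
\big(1-\tfrac23\cos^2\pi\omega\big)^2\big(1-\tfrac23\sin^2\pi\omega\big)^2+o(1)\ge\tfrac19-o(1).
\]
With probability $1-o(1)$, the measurements thus have real rank at most $(\frac49+o(1))n<0.445n$ on $U$. By the argument for the second part of Theorem~\ref{thm:main}, every decoder fails.

Conjugate symmetry is not the only cause. Restrict the same rule to $0<\omega<\frac12$ and take $m=n/4$. The weights become $(1+o(1))\cos^2(\pi\omega)$, one eighth of the groups is missed, and the rank is $(\frac7{16}+o(1))n$. This is again too small.

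\textbf{The random rows cannot be dropped.}
Let the pixels be independent, standard Gaussian with probability $\rho\in(0,1)$ and zero otherwise. Let $B$ be symmetric and not dense in $\T^d$, and sample only the frequencies in $B$. We claim that for every $C$ and all large $N$, no decoder is $(C,\frac13)$-stable.

Truncating the Fourier series of a smooth real even function supported off $\overline B$ gives a finitely supported real unit vector $v$ with $\sup_B|\hat v|\le1/(3C)$. With probability $1-o(1)$, the support of $x_0$ contains the support of a translate of $v$. Let $v'$ be the first such translate, or $0$ if there is none, and put $x_1=x_0+3C\nu v'$. For fixed $N$, the law of $x_1$ tends to that of $x_0$ in total variation as $\nu\downarrow0$. The noiseless data of $x_1$ are also data for $x_0$ with noise of norm at most $\nu$. With positive probability, $v'\ne0$ and a stable decoder is within $C\nu$ of both vectors. This is impossible, because their distance is then $3C\nu$.

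\section{Proofs}\label{sec:proofs}

\subsection{The rate and the lower bound}

\begin{proof}[Proof of Lemma~\ref{lem:blocks}]
The space $W$ contains all vectors supported on the wall. Hence $\Pi(x_0)_{[j]}$ and $\kappa_j$ depend only on the latent variables of block $j$, which gives independence. On each piece with label $\kappa$, the vector $\Pi(x_0)_{[j]}$ is the image of these variables under a linear surjection onto the real vectors of $V_\kappa\cap W^\perp$. Such an image has a bounded density: select coordinates on which the map is bijective, and condition on the others. Restricting to a piece and summing over finitely many pieces preserve boundedness. The second moment is finite because there are finitely many linear maps.

Rows of $\Gamma(z)$ in different interiors involve disjoint latent variables, and a wall has at most $dhRb^{d-1}$ pixels. For disjoint blocks covering all but $o(n)$ pixels, it follows that
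\[
\sum_j\big(\dim V_{\kappa_j}-dhRb^{d-1}\big)\le\rank\Gamma(z)\le\sum_j\dim V_{\kappa_j}+o(n).
\]
By the law of large numbers, the distance of $n^{-1}\rank\Gamma(z)$ from $[\rho_b-dhR/b,\rho_b]$ tends to $0$ in probability, for each $b$. These intervals therefore intersect pairwise. Their lengths tend to $0$, so they have a unique common point $\rho$, which is the limit.
\end{proof}

\begin{proof}[Proof of the second part of Theorem~\ref{thm:main}]
Condition on the measurement matrix and on the decoder's randomness. With probability $1-o(1)$, the rank of $\Gamma(z)$ exceeds the real rank of the measurements. Fix one of the finitely many values $\Gamma$ for which this happens. The measurements vanish on some nonzero vector of the range of $\Gamma$. Every line parallel to that vector contains at most one correctly decoded signal. By Fubini's theorem the correctly decoded signals form a null set in the range of $\Gamma$, whereas $\Gamma z$ has a density on that range.
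\end{proof}

\subsection{Admissible cores}

For a subspace $V\subseteq\C^I$, choose a basis $(v_t)_{t\in\piv V}$ such that $v_t(t)=1$ and $v_t$ vanishes before $t$. For $\zeta\in\C$, put
\begin{equation}\label{eq:deform}
v_t^\zeta(t')=\zeta^{\iota(t')-\iota(t)}v_t(t').
\end{equation}
This is a polynomial in $\zeta$, and $v_t^0$ is the indicator $\mathbf 1_t$. For $\zeta=e^{2\pi\ii\theta}$, its Fourier transform is a unimodular constant times $\hat v_t\big(\omega-\theta(1,b,\dots,b^{d-1})\big)$.

\begin{proof}[Proof of Proposition~\ref{prop:cores}]
(1) Choose $b$ and $s_0$ with $\rho_b+4s_0<\beta$. Let $D=(0,\frac1{2b})\times(0,\frac1b)^{d-1}$. Almost every alias class meets $D\cup(-D)$ exactly once. Cut $D$ into boxes $D_1,\dots,D_M,D_*$ of relative volumes $(1-4s_0)p_1,\dots,(1-4s_0)p_M$ and $4s_0$.

The columns of the Fourier matrix of $\Z_b^d$ are independent. For each label $\kappa$ we can therefore choose a set $\Xi_\kappa\subseteq[0]$ of $\dim V_\kappa$ rows that gives an invertible matrix with the columns $\piv V_\kappa$. Let $B_0$ be the closure of the union of the sets $\pm(D_\kappa+\Xi_\kappa)$. Its measure is $(1-4s_0)\rho_b+4s_0<\beta$. For $\omega\in\pm D_\kappa$, the rank in the definition of $r_{B_0}(A)$ is at least $|A\cap\piv V_\kappa|$. Hence (A1) holds for a slightly larger symmetric open union of boxes $B'$.

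Let $E$ be the set of $\omega$ at which (A2) fails for $B'$. It is closed, symmetric, and a union of alias classes. We claim that it is null. Since $\piv W\subseteq A_0$, condition (A1) gives $r_{B_0}(\piv W)=\dim W$. So for almost every $\omega$ there is $\Xi\subseteq[0]$ such that $\omega+\Xi\subseteq B_0$ and $[e^{-2\pi\ii\xi\cdot t}]_{\xi\in\Xi,\,t\in\piv W}$ is invertible. For each of the finitely many such $\Xi$, consider the trigonometric polynomial
\begin{equation}\label{eq:minor}
\omega\mapsto\det\big[\hat v_t(\omega+\xi)\big]_{\xi\in\Xi,\ t\in\piv W},
\end{equation}
formed with the basis of $W$. It is not identically zero. Otherwise the determinant formed with the vectors $v_t^\zeta$ at $\omega=0$ would vanish for $|\zeta|=1$, and hence at $\zeta=0$. This proves the claim. Adding to $B'$ a symmetric finite union of open boxes of small measure that covers $E$ gives (A2).

(2) Choose $b$, $s_0$ and $\beta_0$ with $\rho_b+4s_0\le\beta_0<\beta$, and let $B_0=[-\beta_0/2,\beta_0/2]$. Almost every alias class meets $B_0$ in $\lfloor\beta_0b\rfloor$ or $\lceil\beta_0b\rceil$ consecutive points, with mean $\beta_0b$. The corresponding matrices are Vandermonde matrices with distinct nodes, up to column factors. Thus $r_{B_0}(A)=\min(\beta_0b,|A|)$, which gives (A1).

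Every alias class has at least $\lfloor\beta_0b\rfloor\ge\dim W$ consecutive points in $B_0$. If an interior vanishes with positive probability, then $W$ is the coordinate space of the wall, and the Vandermonde property gives (A2). In general, $E$ lies in the zero sets of finitely many nonzero polynomials \eqref{eq:minor}. It is therefore finite, and we cover it by short intervals.

(3) Take $b=h$, so that $\rho_b=\rho$ and $W=\{0\}$. Choose a compact $B_0\subseteq B$ and $s_0$ with $|B_0|\ge\rho+4s_0$. Each alias class meets $B_0$ at most once. So $r_{B_0}(A)=P|B_0|$ for nonempty $A$, which gives (A1).
\end{proof}

\subsection{Separation of the pivots}

\begin{proof}[Proof of Lemma~\ref{lem:pivots}]
\textbf{Finitely many extra points.}
For a finite set $D\subset\Z^d$ and $\gamma'\in(0,1]$, we claim that
\begin{equation}\label{eq:kill}
\Delta_{\gamma+\gamma'}(t,\Lambda\cup D)\ge\Big(\frac{\gamma'}{3d}\Big)^{|D|}\Delta_\gamma(t,\Lambda).
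\end{equation}
We may assume $t=0\notin D$. Select a nonzero coordinate of each point of $D$. List the distinct pairs of axis and value as $(\alpha_i,c_i)$ for $i\le l$, where $l\le|D|$ and $|c_i|$ is nondecreasing. Then $|c_i|\ge i/(2d)$. Put $\theta_i=\min\big(\gamma'/l,\,1/(2|c_i|)\big)$ and
\[
\varphi(t')=\prod_{i=1}^l\frac{e^{2\pi\ii\theta_it'_{\alpha_i}}-e^{2\pi\ii\theta_ic_i}}{1-e^{2\pi\ii\theta_ic_i}} .
\]
This function equals $1$ at $0$, vanishes on $D$, and has frequencies in $[0,\gamma']^d$. The $i$-th denominator has modulus at least $4\theta_i|c_i|$. So the absolute values of the coefficients of $\varphi$ sum to at most $\prod_i\frac{dl}{\gamma'i}\le(3d/\gamma')^l$. If $f$ competes in the infimum on the left of \eqref{eq:kill}, then $\varphi f$ competes on the right, and
\[
\|\widehat{\varphi f}\|_{L^2(B_\gamma)}\le(3d/\gamma')^l\|\hat f\|_{L^2(B_{\gamma+\gamma'})}.
\]
This proves \eqref{eq:kill}.

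\textbf{A zero--one law.}
Work under $\PP_{3s_0}$. Call $t\in\Z^d$ \emph{free} if $\Delta_\gamma(t,\Lambda)>0$ for some $\gamma<\gamma_0$. By \eqref{eq:kill}, this property is unaffected by finite changes of $\Lambda$. By Kolmogorov's zero--one law and stationarity, the set of points that are not free is almost surely $A+b\Z^d$ for a deterministic $A\subseteq I$. We will show that $A\subseteq A_0$.

\textbf{Counting dimensions.}
Identify $\ell^2(\Z^d)$ with $L^2(\T^d)$. Consider closed subspaces and bounded operators that are functions of the labels, equivariant under translations by $b\Z^d$. For such a subspace $\mathcal H$ with projection $\Pi_{\mathcal H}$, its von Neumann dimension is
\[
\Dim\mathcal H=\E\sum_{t\in I}\|\Pi_{\mathcal H}\mathbf 1_t\|^2 .
\]
It is monotone, and additive over orthogonal sums. For an equivariant operator $T$ we have $\Dim\overline{T\mathcal H}\le\Dim\mathcal H$, with equality if $T$ is injective on $\mathcal H$. To see this, let $U$ be the partial isometry in the polar decomposition of $T\Pi_{\mathcal H}$. Stationarity gives $\E\sum_{t\in I}\sum_{t'}|U_{t't}|^2=\E\sum_{t'\in I}\sum_t|U_{t't}|^2$, so its initial and final spaces have the same dimension.

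Fix $\gamma<\gamma_0$, and let $\epsilon_t\in L^2(B_\gamma)$ be the restriction of $e^{-2\pi\ii\omega\cdot t}$. Let $\mathcal S$ and $\mathcal S_A$ be the closed spans of the $\epsilon_t$ over $\Lambda$ and over $A+b\Z^d$. Write $\pi'(\cdot)=(1-3s_0)\pi(\cdot)+3s_0|\cdot|$. Then $\Dim\mathcal S\le\Dim\ell^2(\Lambda)=\pi'(I)$.

The space $\mathcal S_A$ consists of the functions whose restriction to almost every $B_\gamma\cap[\omega]$ lies in the column space of the matrix defining $r_{B_\gamma}(A)$. The exponentials with $t\in I$ form an orthogonal basis on each alias class, so taking traces gives $\Dim\mathcal S_A=r_{B_\gamma}(A)\ge r_{B_0}(A)$.

Let $\Lambda'=\{u\in\Lambda:\Delta_\gamma(u,\Lambda)>0\}$. For $u\in\Lambda'$, let $g_u\in\mathcal S$ be the nonzero component of $\epsilon_u$ orthogonal to all $\epsilon_{u'}$ with $u'\in\Lambda\setminus\{u\}$. Let $\mathcal S'$ be the closed span of the $g_u$. For $f\in\ell^2(\Lambda')$ we have $\langle g_u,\hat f\rangle=\|g_u\|^2f(u)$. Hence projection onto $\mathcal S'$ is injective on $\ell^2(\Lambda')$, and $\Dim\mathcal S'\ge\E|\Lambda'\cap I|$.

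A point $t$ that is not free remains so after $u$ is deleted from $\Lambda$. Therefore $\epsilon_t\in\mathcal S$ and $\epsilon_t\perp g_u$. It follows that $\mathcal S\supseteq\mathcal S_A\oplus\mathcal S'$, and
\[
\pi'(I)\ge r_{B_0}(A)+\E|\Lambda'\cap I| .
\]
As $\gamma\uparrow\gamma_0$, the last term tends to $\pi'(I\setminus A)$. So $\pi'(A)\ge r_{B_0}(A)$. Together with (A1) this gives $\pi(A)\ge|A|$, that is, $A\subseteq A_0$.

\textbf{The logarithmic moment.}
Fix $t\in I\setminus A_0$. Since $t$ is almost surely free, there is $c>0$ such that the event $\mathcal F=\{\Delta_{\gamma_0}(t,\Lambda)\ge c\}$ has $\PP_{3s_0}$-probability at least $1/2$. Enumerate the blocks. Under $\PP_{3s_0}(\cdot\mid\mathcal F)$, let $p^{(i)}$ be the conditional law of the $i$-th label given the earlier ones. Let $d_i$ be its total variation distance from the law of one label under $\PP_{3s_0}$. The chain rule for relative entropy and Pinsker's inequality give $\E\sum_id_i^2\le\frac12\log2$.

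Let $D$ be the set of $i$ for which $p^{(i)}(\kappa)>(1-2s_0)p_\kappa$ for some $\kappa\ne*$. For these $i$ we have $d_i\ge s_0\min_\kappa p_\kappa$, so $\E|D|<\infty$. Construct $\bk'\sim\PP_{3s_0}(\cdot\mid\mathcal F)$ and $\bk\sim\PP_{2s_0}$ one label at a time. When $i\notin D$, the inequalities $p^{(i)}(\kappa)\le(1-2s_0)p_\kappa$ allow a coupling with $\kappa'_i\in\{\kappa_i,*\}$. When $i\in D$, sample the two labels independently.

The pivots of $\bk$ are then contained in the pivots of $\bk'$ together with $P|D|$ further points. By \eqref{eq:kill}, the pivots of $\bk$ satisfy $\Delta_{2\gamma_0}(t,\Lambda)\ge c\,(\gamma_0/3d)^{P|D|}$. Taking logarithms and expectations finishes the proof.
\end{proof}

\subsection{From pivots to good blocks}

\begin{proof}[Proof of Lemma~\ref{lem:det}]
By (A2) and openness of $B$, every pair $(\omega,v)$ with $v$ a unit vector of $W$ has a neighbourhood on which one alias $\xi$ of $\omega$ stays in a compact subset of $B$ and $|\hat v(\xi)|$ is bounded below. Finitely many of these neighbourhoods cover all pairs. Choose $\chi$ equal to $1$ on the corresponding compact sets and on $B_{3\gamma_0}$.

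Suppose that all blocks of $f$ lie in $W$. On $[\omega]$, the function $\hat f$ agrees with the Fourier transform of the vector $v_\omega=\sum_je^{-2\pi\ii b\omega\cdot j}f_{[j]}\in W$. Hence $\|Hf\|^2\ge c\int\|v_\omega\|^2d\omega=c\|f\|^2$.

For the determinant, place the basis \eqref{eq:deform} of $V_{\kappa_j}$ in each block $j$ of $Q$. Let $g(\zeta)$ be the logarithm of the Gram determinant of the Fourier transforms of all these vectors in $L^2(B_{2\gamma_0})$. The determinant is the squared norm of an exterior product that depends polynomially on $\zeta$, so $g$ is subharmonic. By Hadamard's inequality, $g\le C_1L^d$ on the closed unit disc.

At $\zeta=0$ the vectors are the exponentials at $\Lambda\cap Q$. List those at $A_0+b\Z^d$ first. By (A1), the matrices defining $r_{B_0}(A_0)$ are injective for almost every $\omega$. Up to unimodular column factors there are finitely many of them. So the Gram matrix of these first vectors is bounded below by a positive constant. Each later vector $t$ is at distance at least $\Delta_{2\gamma_0}(t,\Lambda)$ from the span of its predecessors. Lemma~\ref{lem:pivots} now gives $\E_{2s_0}g(0)\ge-CL^d$.

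By the mean value inequality, the nonnegative function $C_1L^d-g(e^{2\pi\ii\theta})$ has integral at most $C_1L^d-g(0)$ over $[0,1]$. So there is $\theta\in[0,\gamma_0/P]$ with
\[
C_1L^d-g(e^{2\pi\ii\theta})\le\frac P{\gamma_0}\big(C_1L^d-g(0)\big).
\]
At this $\theta$, all the Fourier transforms are translated by one vector of $[-\gamma_0,\gamma_0]^d$, up to unimodular constants. Since $\chi=1$ on $B_{3\gamma_0}$, their Gram determinant is at most that of the undeformed basis with respect to $\cG$. Passing to an orthonormal basis in each block changes the logarithm by $O(L^d)$. Taking expectations gives the result.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:good}]
\textbf{A derivative formula.}
Let $\mathcal B$ be a positive definite form on the vectors supported on $Q$. Let $\Sigma_j(\mathcal B)$ be the compression of $(\mathcal B|_{V^j(\bk)})^{-1}$ to block $j$, so that
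\[
\langle v,\Sigma_j(\mathcal B)v\rangle=\sup\big\{|\langle v,f_{[j]}\rangle|^2:\ f\in V^j(\bk),\ \mathcal B(f)\le1\big\}.
\]
This matrix does not depend on $\kappa_j$. It increases when another label is changed to $*$, and when $\mathcal B$ decreases. Let $\Sigma_j^\kappa$ be its compression to $V_\kappa^\perp$, and put
\[
Z_j(\mathcal B)=\|\Pi\Sigma_j(\mathcal B)\Pi\|,\qquad
\psi_j(\mathcal B)=\sum_\kappa p_\kappa\log\det\Sigma_j^\kappa(\mathcal B).
\]
Block $j$ is $K$-good exactly when $Z_j(\cA)\le K^2$. The spaces $V_\kappa^\perp$ span $W^\perp$, so
\begin{equation}\label{eq:compare}
\max_\kappa\|\Sigma_j^\kappa\|\le Z_j\le C\max_\kappa\|\Sigma_j^\kappa\| .
\end{equation}
By Jacobi's identity for complementary minors, changing the label of block $j$ from $\kappa$ to $*$ divides $\det(\mathcal B|_{V(\bk)})$ by $\det\Sigma_j^\kappa$. Differentiating the product measure therefore gives
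\begin{equation}\label{eq:area}
\frac d{ds}\,\E_s\log\det\big(\mathcal B|_{V(\bk)}\big)=-\sum_j\E_s\psi_j(\mathcal B).
\end{equation}

\textbf{The form $\cG$.}
Since $\cG(f)\le\|f\|^2$, its log-determinants are nonpositive and the eigenvalues of $\Sigma_j(\cG)$ are at least $1$. Thus $\log^+Z_j(\cG)\le C+C\psi_j(\cG)$. Integrate \eqref{eq:area} over $[s_0,2s_0]$, and use monotonicity in $s$ and Lemma~\ref{lem:det}. This gives
\[
\sum_j\E_{s_0}\log^+Z_j(\cG)\le CL^d .
\]
The quantity $Z_j(\cG)$ increases with $Q$. Let $Z$ be the supremum of $Z_0(\cG)$ over all cubes containing block $0$. For a fixed cube $Q'$ containing block $0$, a fraction $1-o(1)$ of the blocks $j$ satisfy $j+Q'\subseteq Q$ as $L\to\infty$. By stationarity and then monotone convergence, $\E_{s_0}\log^+Z<\infty$.

\textbf{The form $\cA$.}
Let $\cA'(f)=\|H_Lf\|^2+\tau^2\|f\|^2$ for $f$ supported on $Q$. Then
\[
\cA'\ge\cG/2,\qquad \tau^2\|f\|^2\le\cA(f)\le\cA'(f)\le5\|f\|^2 .
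\]
The form $\cA'-\cA$ involves only the outputs of $H_L$ near the boundary of $Q$, so its rank is at most $CL^{d-1/2}$. By eigenvalue interlacing, the log-determinants of the two forms on any subspace differ by at most $CL^{d-1/2}\log L$. Subtract the two instances of \eqref{eq:area} and integrate over $[0,s_0]$. We obtain an $s\le s_0$ with
\[
\sum_j\E_s\big[\psi_j(\cA)-\psi_j(\cA')\big]\le CL^{d-1/3}.
\]
Each bracket is nonnegative. If a bracket is at most $\min_\kappa p_\kappa\log2$, then for every $\kappa$ we have $\Sigma_j^\kappa(\cA)\succeq\Sigma_j^\kappa(\cA')$ with determinant ratio at most $2$. Hence $\Sigma_j^\kappa(\cA)\preceq2\Sigma_j^\kappa(\cA')$, and \eqref{eq:compare} gives $Z_j(\cA)\le C_2Z_j(\cG)$. By Markov's inequality and monotonicity in $s$, the claim holds with $\phi(K)=\PP_{s_0}\{C_2Z>K^2\}$. The sum $\sum_i\phi(2^i)$ is finite because $\E_{s_0}\log^+Z<\infty$.
\end{proof}

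\subsection{Finding the labels}

\begin{proof}[Proof of Lemma~\ref{lem:find}]
Let $\xi>0$ be small, and fix $K$ with $\phi(K)\le\xi^2$. We will take $L$ large in terms of $\xi$ and $K$, and set $\sigma_0=\tau$. Call a labelling $\bk'$ of a cube by $\{1,\dots,M\}$ \emph{regular} if it has at most $\xi L^d$ $K$-bad blocks and
\[
|\dim V(\bk')-\rho_bPL^d|\le\xi L^d .
\]
By Proposition~\ref{prop:good}, Markov's inequality and the law of large numbers, the true labelling of a cube is regular with probability at least $1-3\xi$ when $L$ is large.

Group the blocks into disjoint cubes. Let $y_Q$ be the restriction of $HF^*y$ to the inner pixels of $Q$. In each cube, the procedure minimizes $\|H_Qf-y_Q\|^2+\tau^2\|f\|^2$ over all regular $\bk'$ and all $f\in V(\bk')$, and returns $\bk'$. This costs a constant per cube. The $o(n)$ remaining blocks get the label $*$.

Write $x_Q=x_0|_Q$ and $y_Q=H_Qx_Q+g_Q$. Then $\sum_Q\|g_Q\|^2\le(\tau\|x_0\|+\|e\|)^2$. Put $\mu^2=\tau^2L^d/\xi$, which tends to $0$ as $L\to\infty$. We have $\E\|x_0\|^2\le Cn$. So, on the event $\|e\|\le\tau\sqrt n$, all but an expected fraction $C\xi$ of the cubes have regular true labels and satisfy $\|g_Q\|^2+\tau^2\|x_Q\|^2\le\mu^2$. In such a cube, the minimizer satisfies
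\begin{equation}\label{eq:close}
\cA(f-x_Q)\le4\mu^2,\qquad\|x_Q\|^2\le L^d/\xi .
\end{equation}

Condition on the true labels $\bk$ of a cube. Fix a regular $\bk'$ such that $V_{\kappa_j}\not\subseteq V_{\kappa'_j}$ for more than $2\xi L^d$ blocks. We bound the probability that \eqref{eq:close} holds for some $f\in V(\bk')$. This event does not involve the noise.

Let $E$ be the set of those blocks that are also $K$-good for $\bk'$, so that $|E|\ge\xi L^d$. For $j\in E$, choose real unit vectors $u_j\perp V_{\kappa'_j}$ and $v_j\in V_{\kappa_j}\cap W^\perp$ with $\langle u_j,v_j\rangle\ge c_1$. The constant $c_1>0$ depends only on the finite list of subspaces. On $V^j(\bk')$, the functional $f\mapsto\langle u_j,f_{[j]}\rangle$ is bounded by $K\cA(f)^{1/2}$. Extend it, with the same bound, to a functional $\ell_j$ on all vectors supported on $Q$. It vanishes on $V(\bk')$, and in particular on vectors whose blocks lie in $W$.

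Let $X=(\Pi(x_Q)_{[j]})_j$. By Lemma~\ref{lem:blocks}, $X$ has a density bounded by $C^{L^d}$ on a real space of dimension at most $PL^d$. Define the real linear map $T=(\operatorname{Re}\ell_j)_{j\in E}$ on this space. Then \eqref{eq:close} implies
\[
\|TX\|^2\le4K^2\mu^2L^d,\qquad\|X\|^2\le L^d/\xi .
\]
The squared Hilbert--Schmidt norm of $T$ is at most $5K^2|E|$. Placed in their blocks, the $v_j$ are orthonormal and satisfy $\ell_j(v_j)\ge c_1$, so the nuclear norm of $T$ is at least $c_1|E|$. By the Cauchy--Schwarz inequality, at least $c_1^2|E|/(20K^2)$ singular values of $T$ are at least $c_1/2$.

Bound the indicator of the last event by $\exp\big((4K^2+1/\xi)L^d-\|X\|^2-\mu^{-2}\|TX\|^2\big)$ and integrate. When $2\mu<c_1$, the probability is at most
\[
C(\xi,K)^{L^d}\det\big(\mathrm{Id}+\mu^{-2}T^*T\big)^{-1/2}
\le\Big(C(\xi,K)\,(2\mu/c_1)^{c_1^2\xi/(20K^2)}\Big)^{L^d}.
\]
There are at most $M^{L^d}$ choices of $\bk'$. For large $L$, the union of these events therefore has probability at most $\xi$.

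In every remaining cube, $V_{\kappa_j}\subseteq V_{\kappa'_j}$ for all but $2\xi L^d$ blocks. Both labellings are regular, so their total dimensions differ by at most $2\xi L^d$. Hence at most $2(P+1)\xi L^d$ of the inclusions are strict. Altogether, the expected number of wrong labels on the event $\|e\|\le\sigma_0\sqrt n$ is at most $C\xi n$, with $C$ independent of $\xi$. Take $\xi=\eta^2/C$ and apply Markov's inequality.
\end{proof}

\subsection{Refinement}

\begin{proof}[Proof of Lemma~\ref{lem:solver}]
Let $\cW\subseteq V(\bk')$ consist of the vectors whose blocks lie in $W$ and which vanish on the spare pixels. For fixed $L$ and large $N$, the spare pixels prevent wrap-around, so $\|H_Lf\|$ is the same on $\Z_N^d$ and on $\Z^d$ for $f\in\cW$. Taking $L$ large, Lemma~\ref{lem:det} gives $\|Hf\|\ge c\|f\|$ on $\cW$.

First project $u$ onto $V(\bk')$, which does not increase $\|u-x\|$. We describe one step at scale $K=L=2^i$, where $J_0\le i\le J_1$. Put $\cR^2=\|u-x\|^2+\tau^{-2}\|e\|^2$. Let $T$ be the set of pixels that lie outside the cubes or in a block that is $K$-bad for $\bk'$. A wrong label affects only its own cube. By typicality and Proposition~\ref{prop:good},
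\[
|T|\le\phi_in,\qquad\phi_i=\phi(2^i)+C2^{-i/3}.
\]

\textbf{Good blocks.}
Let $y_Q$ be the restriction of $H(F^*y-u)$ to the inner pixels of $Q$. Then $y_Q=H_Q(x-u)+g_Q$, with $\sum_Q\|g_Q\|^2\le2\tau^2\cR^2$. Let $f_Q$ minimize $\|H_Qf-y_Q\|^2+\tau^2\|f\|^2$ over the vectors of $V(\bk')$ supported on $Q$, and put $u_1=u+\sum_Qf_Q$.

The pair $(H_Qf_Q,\tau f_Q)$ is the orthogonal projection of $(y_Q,0)$ onto a subspace that contains the pair $\big(H_Q(x-u),\tau(x-u)|_Q\big)$. Hence
\[
\sum_Q\cA\big((u_1-x)|_Q\big)\le\sum_Q\|g_Q\|^2+\tau^2\|x-u\|^2\le3\tau^2\cR^2 .
\]
It follows that $\|u_1-x\|\le2\cR$, and that
\[
\sum_{j\text{ good}}\|\Pi(u_1-x)_{[j]}\|^2\le3K^2L^d\tau^2\cR^2=3\tau\cR^2 .
\]

\textbf{Bad blocks.}
Replace $u_1$ on $T$ by the batch estimate $\mathcal E(u_1)$, and project onto $V(\bk')$. Call the result $u_2$. This projection commutes with the projection $\Pi_{\cW^\perp}$. Since $\|y-Fu_1\|\le3\cR$ and $\|e\|\le\tau\cR$, equation \eqref{eq:batch} gives
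\[
\E\|\Pi_{\cW^\perp}(u_2-x)\|^2\le\big(4\tau+9\phi_i/q_i\big)\cR^2 .
\]

\textbf{Common directions.}
Let $u_3$ minimize $\|H(u_3-F^*y)\|$ over $u_2+\cW$. Write $u_3-x=g+\Pi_{\cW^\perp}(u_2-x)$ with $g\in\cW$. Then $Hg$ is the orthogonal projection of $HF^*e-H\Pi_{\cW^\perp}(u_2-x)$ onto $H\cW$. The lower bound for $H$ on $\cW$ gives
\[
\E\|u_3-x\|^2\le C_3\big(\tau+\phi_i/q_i\big)\cR^2 .
\]
Set $q_i=2C_3\lambda\phi_i$, which is summable. Choose $i_0$ so that $2^i\ge L_0$, $q_i\le1$ and $C_3\tau\le1/(2\lambda)$ for $i\ge i_0$. Then
\[
\E\|u_3-x\|^2\le\lambda^{-1}\big(\|u-x\|^2+4^{(d+2)i}\|e\|^2\big).
\]
Apply this step for $i=J_1,J_1-1,\dots,J_0$, and sum the geometric series. Each step is linear in $(u,y)$, and its matrix is computed in $O(n^3)$ operations.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:labels}]
Put $\theta=r^{1-2a}$. Call block $j$ \emph{ambiguous} if $(x_0)_{[j]}$ is within $2\theta$ of some $V_\kappa$ that does not contain $V_{\kappa_j}$. In that case $\Pi(x_0)_{[j]}$ lies in one of finitely many slabs of width $O(\theta)$ in $V_{\kappa_j}\cap W^\perp$. By Lemma~\ref{lem:blocks} and Chebyshev's inequality, this has probability at most $C(\theta D^P+D^{-2})$ for every $D\ge1$. Optimizing in $D$ gives the bound $C\theta^{2/(P+2)}=C\theta^{10a}$.

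Flag block $j$ if $\|(\mathcal E(u)-u)_{[j]}\|>r^{1-a}$. A flagged block gets the label $*$. Any other block gets the label of a subspace of least dimension among those $V_\kappa$ within $\theta$ of $u_{[j]}$, or $*$ if there is none.

All expectations below are restricted to the event $\max(\|u-x_0\|,\|e\|)\le r\sqrt n$, which does not depend on the batch. By \eqref{eq:batch}, the expected number of flagged blocks is at most $Cr^{2-a}n/r^{2-2a}=Cr^an$. The set $E=\{j:\|(u-x_0)_{[j]}\|>\theta\}$ has at most $r^{4a}n$ elements and does not depend on the batch.

Let $j\notin E$ be unflagged. The true subspace is a candidate, and the chosen subspace is within $2\theta$ of $(x_0)_{[j]}$. Unless $j$ is ambiguous, the chosen subspace contains the true one, and equals it by minimality. So the expected number of wrong labels is at most $Cr^an$.

For an unflagged $j\in E$, with $\xi$ as in \eqref{eq:batch},
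\[
\dist\big((x_0)_{[j]},V_{\kappa'_j}\big)\le2\|(u-x_0)_{[j]}\|
\le2\big(r^{1-a}+\|\xi_{[j]}\|+\|(F^*e)_{[j]}\|\big).
\]
Flagged blocks contribute nothing to the distance. Hence $\dist(x_0,V(\bk'))\le2\|e\|+Y$, where
\[
\E Y^2\le C\big(r^{4a}r^{2-2a}+\theta^{2+10a}\big)n\le Cr^{2+2a}n .
\]
Markov's inequality gives both conclusions.
\end{proof}

\subsection{The decoder}

\begin{proof}[Proof of Theorem~\ref{thm:core}]
We work on the event $\|e\|\le\nu$, and assume that the true labels are typical. Whenever Lemma~\ref{lem:solver} is applied with labels $\bk'$, we take $x$ to be the projection of $x_0$ onto $V(\bk')$. The noise in that lemma is then $e+F(x_0-x)$, of norm at most $\nu+\dist(x_0,V(\bk'))$. Every application uses new batches, so the lemma holds conditionally on the past.

\textbf{Parameters.}
With $a$ as in Lemma~\ref{lem:labels}, put
\[
\vartheta=\frac a{24(d+2)},\qquad\lambda=2^{2/\vartheta},\qquad J(r)=\lfloor\vartheta\log_2(1/r)\rfloor .
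\]
Then $\lambda\ge4^{d+3}$. For $n^{-3/a}\le r<1$ and $J=J(r)$, we have
\begin{equation}\label{eq:param}
r^{a/2}\le2^{-2(d+1)J},\qquad 2^{2J}\le N^{1/4},\qquad 4^{(d+2)J}\le r^{-a/4},\qquad\lambda^{-J}\le\lambda r^2 .
\end{equation}
The first two inequalities allow us to follow Lemma~\ref{lem:labels} by Lemma~\ref{lem:solver} with $J_1=2J$.

We use the precisions $r_{l+1}=r_l^{1+a/4}$. Since $\log(1/r_l)$ grows geometrically, each integer $i\ge1$ lies in at most $C_4$ of the intervals $[J(r_l),2J(r_l)]$, where $C_4$ depends only on $a$. Choose $J_*\ge\max(i_0,1)$ with $(C_4+2)\sum_{i\ge J_*}q_i\le\varepsilon/2$. Then choose $r_0$ so small that $J(r_0)\ge J_*$, that $\sum_lr_l^a\le\varepsilon/2$, and that the failure probabilities $Cr_l^{a/4}$ below sum to at most $\delta/4$. The list of batches used below depends only on $n$ and $\nu$, and its total rate is at most $\varepsilon$.

\textbf{Initial estimate.}
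Apply Lemma~\ref{lem:find}, and then Lemma~\ref{lem:solver} with $u=0$, $J_0=J_*$ and a constant $J_1$. When at most $\eta n$ labels are wrong, we have for every $D>0$ that
\[
\dist\big(x_0,V(\bk')\big)^2\le P\eta D^2n+\sum_tx_0(t)^2\,\mathbf 1_{\{|x_0(t)|>D\}} .
\]
The expectation of the right side is an arbitrarily small multiple of $n$ when $D$ is large and $\eta$ is then small. Choose first $J_1$ large, then $\eta\le2^{-(d+1)J_1}$ small, and finally decrease $\sigma_0$ so that it is small and at most $r_0$. By Markov's inequality, if $\nu\le\sigma_0\sqrt n$, the output $u$ satisfies $\|u-x_0\|\le r_0\sqrt n$ outside an event of probability $\delta/4$.

If instead $\nu>\sigma_0\sqrt n$, the decoder returns $0$. Since $\E\|x_0\|^2\le Cn$, this satisfies \eqref{eq:stable} for a suitable constant.

\textbf{Rounds.}
At the start of round $l$, with $r=r_l$, we have $\|u-x_0\|\le r\sqrt n$ and $\nu\le r\sqrt n$. Every round begins by applying Lemma~\ref{lem:labels}. The round is the last one if
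\[
r^{1+a/2}\sqrt n<\nu\qquad\text{or}\qquad r^{a/2}n<1 .
\]
For large $N$, every precision that is reached therefore satisfies $r\ge n^{-(2/a)(1+a/4)}\ge n^{-3/a}$.

In any other round, apply Lemma~\ref{lem:solver} with $J_0=J(r)$ and $J_1=2J(r)$. Its noise has norm at most $4r^{1+a/2}\sqrt n$. By \eqref{eq:param},
\[
\E\|u'-x_0\|^2\le C\big(r^4+r^{2+3a/4}\big)n,
\]
with $C$ independent of $r_0$. So $\|u'-x_0\|\le r_{l+1}\sqrt n$ outside an event of probability $Cr^{a/4}$. Also $\nu\le r_{l+1}\sqrt n$, and the next round can start.

\textbf{The last round.}
We use the solver with $J_0=J_*$ and $J_1=2J(r)$. Suppose first that $r^{1+a/2}\sqrt n<\nu$. The solver's noise has norm at most $4\nu$, and
\[
\E\|u'-x_0\|^2\le C\big(r^6n+\nu^2\big)\le C\nu^2 .
\]
We return $u'$, and Markov's inequality gives an error of at most $C\nu$ outside an event of probability $\delta/4$.

Otherwise $r^{a/2}n<1$, so all the labels are correct. Started from $u=0$, the solver is a linear map $\mathcal L$ from the data to $V=V(\bk)$. For each unit vector $f\in V$, Lemma~\ref{lem:solver} and \eqref{eq:param} give
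\[
\E\|\mathcal LFf-f\|^2\le Cr^4\le Cn^{-8}.
\]
Summing over an orthonormal basis shows that $\|\mathcal LF-\mathrm{Id}\|\le1/2$ on $V$ with probability $1-o(1)$. We return the solution $x^\sharp\in V$ of $\mathcal LFx^\sharp=\mathcal Ly$. Its error is at most $2\|\mathcal Le\|$. Lemma~\ref{lem:solver} with $x=0$ gives $\E\|\mathcal Le\|^2\le C\nu^2$, and we conclude by Markov's inequality as before. This case includes $\nu=0$.

The failure probabilities sum to at most $3\delta/4+o(1)$, which proves \eqref{eq:stable} for large $N$. Finally, $\sum_lJ(r_l)=O(\log n)$, so the decoder uses $O(n^3\log n)$ operations.
\end{proof}

\end{document}
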